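# Subexponential Generalization Bounds for Non-convex SGD with Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The known dimension-free generalization bounds for stochastic gradient descent (SGD) on general smooth non-convex losses grow exponentially with the sum of the learning rates. For the schedule $\eta_t=c/t$, they become vacuous after polynomially many steps in the sample size $N$. We show that this exponential growth does not occur when the loss is bounded and analytic in a strip. If $\tau$ bounds both $\sum_{t\le T}\eta_t$ and $\log(NT)$, then in every dimension the on-average stability and the first moment of the generalization error are at most $\exp(O(\tau^{3/4}\log^2\tau))/\sqrt N$. In particular, SGD with $\eta_t=c/t$ generalizes at the rate $N^{-1/2+o(1)}$ for every constant $c$ and any polynomial number of epochs. Confidence-boosting gives the same rate with exponential tails. The exponent $3/4$ is optimal: under $1/t$ learning rates, the worst-case time to overfit is $T=\exp((\log N)^{4/3+o(1)})$. No bound on finitely many derivatives can replace analyticity. The proof shows that a run of SGD, even one that passes through many saddle points, is approximated by one of a short list of low-degree polynomials in the data.

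## 1 Introduction

Let $S=\{Z_i\}_{i\in[N]}$ be an i.i.d. sample from a distribution $\mathcal D$ on $\mathcal Z$, and let $\ell:\mathbb R^d\times\mathcal Z\to[0,M]$ be a loss. The population and empirical risks are
$$R(w):=\mathbb E_{Z\sim\mathcal D}[\ell(w;Z)],\qquad R_S(w):=\frac1N\sum_{i=1}^N\ell(w;Z_i).$$
We study the last iterate $w_T$ of
$$w_t=w_{t-1}-\eta_t\nabla\ell(w_{t-1};Z_{\xi_t}),\tag{1.1}$$
where $w_0$ is fixed and the indices $\xi_t$ are independent and uniform on $[N]$. We ask how long this recursion can run before $R(w_T)-R_S(w_T)$ can be large, when the loss is non-convex and $d$ is unrestricted.

The standard tool is algorithmic stability (Bousquet and Elisseeff, 2002). One compares $w_T$ with the output $w_T^{(i)}$ obtained from the same indices after $Z_i$ is replaced by an independent copy. Uniform stability takes the worst case over samples, while distribution-dependent stability averages over them.

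### 1.1 Prior Results

For a bounded, Lipschitz and $L$-smooth loss, one step can multiply the distance between two runs by $1+L\eta_t$. These factors accumulate to $\exp(L\sum_t\eta_t)$. With $\eta_t=c/t$ and $a=cL$, Hardt et al. (2016) obtained
$$\big|\mathbb E[R(w_T)-R_S(w_T)]\big|\lesssim T^{a/(1+a)}/N.\tag{1.2}$$
Zhang et al. (2021) gave a bound of order $T^a/N^{1+a}$, up to a logarithm, and a lower bound of essentially this form for uniform stability. Both upper bounds are vacuous once $T\ge N^{1+1/a}$.

Yuan and Li (2022) proposed to analyze decaying learning rates through the weaker, distribution-dependent notion of $L_2$-stability. They showed that it controls the first moment of the generalization error, and that subbagging turns a first moment bound into an exponential tail bound. For non-convex losses their rate is $\sqrt{T^{\Theta(a)}/N}$, up to logarithms. Their stability estimate holds for every fixed pair of neighboring samples, so it gains nothing from averaging over the data. Kuzborskij and Lampert (2018) do use the distribution. For a single pass, they replace $L$ in (1.2) by a data-dependent curvature, and the dependence on $\sum_t\eta_t$ is again exponential.

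**Open problem.** Is non-convex SGD substantially more stable on a random sample than on the worst sample, even when the distribution is arbitrary? If so, how long can it run before it overfits?

### 1.2 Overview of Our Results

We answer both questions for losses that are bounded and analytic in a strip. We make no assumption on the data distribution, the dimension, the critical points or the signs of the Hessian eigenvalues.

**Main results.** Let $\tau$ bound $\sum_t\eta_t$ and $\log(NT)$.

- *A subexponential bound.* Theorem 1 shows that
$$\mathbb E\|w_T-w_T^{(i)}\|+\mathbb E|R(w_T)-R_S(w_T)|\le\frac{\exp(O(\tau^{3/4}\log^2\tau))}{\sqrt N}.$$
For $\eta_t=c/t$ and polynomial $T$, this is $N^{-1/2+o(1)}$. Uniform stability can be of constant order in the same regime. Theorem 2 gives the high-confidence version.
- *Optimality of the exponent.* Theorem 3(a) gives an analytic loss on which SGD with $\eta_t=1/t$ has constant generalization error after $\exp(O((\log N)^{4/3}))$ steps.
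- *The role of analyticity.* If only $p$ derivatives are bounded, constant error can occur after $N^{O(p)}$ steps (Theorem 3(b)).

**Stability from low degree.** Majority vote is unstable on a tied input, yet a random voter changes the outcome with probability only $O(N^{-1/2})$. The same holds, up to a factor $D$, for the sign of any polynomial of degree $D$, however large its coefficients. This is the asymptotic conjecture of Gotsman and Linial (1994), recently proved by OpenAI (2026).

Our main step is to approximate SGD by polynomials in the data. Expansion near saddle points can make their coefficients exponentially large, but we show that their *degree* is only $\exp(O(\tau^{3/4}\log^2\tau))$.

## 2 Subexponential Generalization Bounds for SGD

### 2.1 Preliminaries and a Key Lemma

**Notation.** Vectors carry the Euclidean norm and derivatives carry the operator norm. Write $\mathcal T_\varrho:=\{u+\mathrm iv:u,v\in\mathbb R^d,\ \|v\|<\varrho\}$.

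**Assumption 1.** For every $z$, the function $\ell(\cdot;z):\mathbb R^d\to[0,M]$ extends holomorphically to $\mathcal T_\varrho$, with modulus at most $M$.

For inputs and labels of norm at most one, this holds with absolute constants for the sigmoid loss. It also holds for the squared loss of a two-layer $\tanh$ network of any width whose output weights are fixed and have $\ell_1$-norm at most one. More generally, it holds for the Gaussian smoothing of *any* bounded non-negative loss. Indeed, an imaginary shift $\mathrm iv$ multiplies the modulus of the $N(0,\varsigma^2I)$ density by $e^{\|v\|^2/(2\varsigma^2)}$.

**Assumption 2.** The learning rates are deterministic and satisfy $0\le\eta_t\le c/\sqrt t$. The number $\tau$ satisfies
$$\tau\ge\max\Big\{\sum_{t\le T}\eta_t,\ \log(NT),\ 3\Big\}.$$

Below, $C$ denotes constants depending only on $M,\varrho,c$. Replacing $\ell(w)$ by $\ell(\varrho w/8)/M$ and $\eta_t$ by $64M\eta_t/\varrho^2$ only rescales the iterates. In Lemma 1 and in the proof of Theorem 1 we may therefore assume that $M=1$, $\varrho=8$, and $\tau$ exceeds a large absolute constant. By Cauchy's estimates, the first three derivatives of $\ell$ then have norm at most one on $\mathcal T_5$.

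Fix a *pool* of $2N$ examples, a time $t_0$ and a value of $w_{t_0}$. A *run* consists of a sample of $N$ pool elements and the indices $(\xi_t)_{t_0<t\le T}$. Encode it by $x=(x_{t,j})$, where $x_{t,j}=1$ if step $t$ uses pool element $j$, and $x_{t,j}=0$ otherwise. For a map $P$ into $\mathbb R^d$ and a radius $\rho_0\ge1$, define
$$\bar P:=(1,P)\,\mathbf 1\{\|P\|\le\rho_0\}\in\mathbb R^{d+1}.$$

**Lemma 1.** *Under Assumptions 1 and 2, there are $D\le\exp(C\tau^{3/4}\log^2\tau)$, $t_0\le C\tau^8D^2$ and $\rho_0\le C\sqrt\tau$ with the following property. For every pool and every value of $w_{t_0}$, there are a family $\mathcal P$ of at most $D$ polynomial maps of $x$ into $\mathbb R^d$, each of degree at most $D$, and a set of runs called good, such that:*

*(a) For each fixed sample, the run is good with probability at least $1-1/N$.*

*(b) For each good run, some $P\in\mathcal P$ satisfies $\|P(x)\|\le\rho_0$ and $\|w_T-w_{t_0}-P(x)\|\le1/N$.*

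*(c) Any two good runs satisfy*
$$\|w_T-w_T'\|\le2\tau^2\sum_{P\in\mathcal P}\|\bar P(x)-\bar P(x')\|+\frac2N.$$

*Proof in sketch.* Measure time by the sum of the learning rates. Since the loss is bounded, the coarse-grained trajectory has length $O(\sqrt\tau)$. It therefore splits into $O(\tau^{3/4})$ stages, each of duration at most about $\tau^{1/4}$ and radius a small multiple of $\tau^{-1/4}$. On a stage, the linearized dynamics is a small perturbation of one symmetric matrix.

The initial value problem on a stage can be exponentially ill-conditioned. However, a weighted *antiperiodic* boundary value problem is well-conditioned for every symmetric matrix, with no spectral gap needed. We apply Newton's method to the whole stage with this boundary condition, and square the weights in each round. After $O(\log\tau)$ rounds, each of degree $\tau^{O(1)}$, we recover the true trajectory. Thus one stage multiplies the degree by $\exp(O(\log^2\tau))$. The family $\mathcal P$ has one member for each placement of the stages. The full proof is in Appendix B.1. ∎

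### 2.2 Main Results

**Theorem 1.** *Under Assumptions 1 and 2, let $\Gamma:=\exp(C\tau^{3/4}\log^2\tau)$ for a sufficiently large $C=C(M,\varrho,c)$. For every dimension, every distribution and every $i\in[N]$,*
$$\mathbb E\|w_T-w_T^{(i)}\|\le\frac\Gamma{\sqrt N},\qquad\mathbb E|R(w_T)-R_S(w_T)|\le\frac\Gamma{\sqrt N}.$$

The proof is in Appendix B.2.

**Remark 1.** Uniform stability cannot give this result. Take $\ell(w;z)=2+\cos w-z\sin w$ on $\mathbb R$, with $z\in\{0,1\}$, $w_0=0$ and $\eta_t=1/t$. On the all-zero sample the iterate never moves. Now change one example to $1$. With probability at least $1-1/e$, it is drawn within $N$ steps, which moves the iterate to at least $1/N$. Each later step multiplies the iterate by at least $1+2/(\pi t)$ until it enters $[\pi/2,\pi]$, where it stays. So for large $N$, the uniform stability parameter is at least $1/2$ when $T\ge N^3$.

**Remark 2.** Since the loss is bounded and Lipschitz, the first bound implies $L_2$-stability of order $\sqrt\Gamma\,N^{-1/4}$. Lemma 1 of Yuan and Li (2022) would then give generalization at that rate. We obtain the exponent $1/2$ by a direct argument. It is optimal even for an algorithm that ignores its data.

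### 2.3 On High-Confidence Bounds

We use the subbagging procedure of Yuan and Li (2022). Assume that $K$ divides $N$, and split $S$ into equal parts $S_1,\dots,S_K$. Run (1.1) independently on each part to obtain $w^1,\dots,w^K$. Select the index $k^*$ minimizing $|R_{S\setminus S_k}(w^k)-R_{S_k}(w^k)|$.

**Theorem 2.** *Under the conditions of Theorem 1, let $\delta\in(0,1)$, $K=\lceil\log_2(2/\delta)\rceil$ and $\zeta=M\sqrt{\log(4K/\delta)/N}$. With probability at least $1-\delta$ over the data and the algorithm,*
$$|R(w^{k^*})-R_{S_{k^*}}(w^{k^*})|\le2\Gamma\sqrt{\frac KN}+2\zeta,\qquad|R(w^{k^*})-R_S(w^{k^*})|\le\frac{2\Gamma}{\sqrt{KN}}+2\zeta.$$

The proof, in Appendix B.3, is their boosting argument with Theorem 1 as its input.

## 3 Implications for Time Decaying Learning Rates

### 3.1 Generalization for Quasi-polynomially Many Epochs

For $\eta_t=c/t$ we can take $\tau=O(\log(NT))$. Substituting this into Theorem 1 gives the following.

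**Corollary 1.** *Fix $M,\varrho,c$ and let $\eta_t=c/t$. Under Assumption 1, if $\log T\le(\log N)^{4/3}/(\log\log N)^3$, then $\Gamma=N^{o(1)}$ and*
$$\mathbb E|R(w_T)-R_S(w_T)|\le N^{-1/2+o(1)}.$$

**Remark 3.** In (1.2), the product $cL$ determines both the rate and the number of epochs allowed. Here it affects only the $o(1)$ term.

### 3.2 A Matching Overfitting Time

**Theorem 3.** *There are absolute constants $C_0,c_0>0$ such that the following holds for SGD with $\eta_t=1/t$ and $w_0=0$. In each case below, for all sufficiently large $N$, there are a dimension, a distribution, a loss and a time $T$ for which*
$$\mathbb P\big(R(w_T)-R_S(w_T)\ge c_0\big)\ge1-Ne^{-N}.$$

*(a) The loss satisfies Assumption 1 with $\varrho=1$ and $M=C_0$, and $\log T\le C_0(\log N)^{4/3}$.*

*(b) For a prescribed integer $p\ge3$, the loss takes values in $[0,C_0]$, its derivatives of order at most $p$ are bounded by a constant depending only on $p$, and $T\le N^{C_0p}$.*

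*Proof in sketch.* A saddle point amplifies a tiny data-dependent force into a unit vector $v$ whose support is the sample. A chain of $k\asymp\log N$ layers then computes $v^{\otimes2},v^{\otimes4},\dots,v^{\otimes2^k}$. From the last tensor, a bounded quadratic form can tell whether $z$ belongs to the sample.

With cubic couplings, activating a layer at amplitude $\lambda$ takes time about $1/\lambda$ and lowers the loss by about $\lambda^3$. Boundedness allows $\lambda\asymp k^{-1/3}$, so the total time is $O(k^{4/3})$. See Appendix C. ∎

**Remark 4.** By Corollary 1 and Theorem 3(a), the first time at which constant overfitting is possible in this class of analytic losses is $T=\exp((\log N)^{4/3+o(1)})$. In particular, no smaller exponent can replace $3/4$ in Theorem 1.

## 4 Other Related Work

Exponential tails under uniform stability were developed by Feldman and Vondrák (2019) and Bousquet et al. (2020). Nguyen-Cung and Nguyen (2026) removed the remaining logarithmic factor. By Remark 1, uniform stability is not available in the regime of Corollary 1.

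Longer non-convex training can be analyzed under other kinds of structure. Examples are gradient domination (Charles and Papailiopoulos, 2018), injected Gaussian noise (Mou et al., 2018), and homogeneity of the network (Ma et al., 2026). Lower bounds in which a gradient method encodes its sample in its iterate are known in non-smooth convex optimization (Amir et al., 2021).

Several of our ingredients have precedents elsewhere.

- The contrast between analytic and finitely smooth dynamics was suggested by Yomdin's (1987) theorem on volume growth, although we do not use that theorem.
- Bounding path length by the decrease of the objective is the "improve or localize" principle (Jin et al., 2018).
- Coupling initial and terminal values to regularize an unstable evolution is the quasi-boundary-value method (Clark and Oppenheimer, 1994).
- Newton iterations with Carleman weights appear in Le et al. (2022). Newton's method on whole trajectories is also used to parallelize recurrences, with guarantees for predictable systems (Gonzalez et al., 2025).
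- Setting aside the first few steps of SGD comes from Hardt et al. (2016). Our paired-sample notation follows Steinke and Zakynthinou (2020).

We need the polynomial dependence on the degree in the theorem of OpenAI (2026). The earlier sensitivity bound of Kane (2014) is vacuous at the degrees that arise here.

## 5 Conclusions

For bounded analytic losses, distribution-dependent stability is much stronger than uniform stability as a tool for non-convex SGD. It replaces exponential growth in $\tau$ by $\exp(\tau^{3/4+o(1)})$, and this exponent is optimal.

The results have several limits. Exponential tails are proved only after confidence-boosting, and whether a single run has them remains open. The bounds on the logarithm of the overfitting time differ by a power of $\log\log N$, and our lower bounds use very high dimension. Finally, we treat unprojected SGD and require a strip of fixed width. This excludes ReLU networks and, in general, deep networks with unbounded weights.

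## A Auxiliary Lemmas

**Lemma 2** (Tropp, 2012, Theorem 1.3). *If $X_t$ are independent, centered, symmetric $n\times n$ random matrices with $\|X_t\|\le a_t$, then*
$$\mathbb P\Big(\Big\|\sum_tX_t\Big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2}{8\sum_ta_t^2}\Big).$$

By symmetric dilation, the same bound holds for vectors in $\mathbb R^{n-1}$.

For $\sigma$ uniform on $\{\pm1\}^n$, let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. For a two-valued function $f$, put $\mathrm I(f):=\sum_i\mathbb P(f(\sigma)\ne f(\sigma^i))$. We use the convention $\operatorname{sign}(0)=1$.

**Lemma 3** (OpenAI, 2026). *If $p$ is a real polynomial of degree at most $D\ge1$, then $\mathrm I(\operatorname{sign}p)\le8D\sqrt n$.*

We use only the weaker bound $O(D\sqrt{n\log(2n)})$. For completeness we prove it, by a graded-commutator argument that we attribute to that work.

*Proof of the weaker bound.* We may assume that $D\le n$ and, after adding a small constant, that $p$ has no zero on the cube. Let $V_k=\{\sqrt{|p|}\,a:\deg a\le k\}$, a space of functions on the cube. Let $\Pi_k$ be the orthogonal projection onto $V_k\ominus V_{k-1}$, which has rank $\binom nk$. Put $\mathcal M=\sum_k(k-n/2)\Pi_k$. Let $W_j$ be $2^{-n}$ times the sum of $\mathcal M_{xy}^2$ over ordered pairs at Hamming distance $j$. The binomial variance gives $\sum_jW_j=n/4$.

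Multiplication by coordinate $i$ is a symmetric operator $X_i$ mapping $V_k$ into $V_{k+1}$, so it is block tridiagonal. With the unitary $U=\sum_k\mathrm i^k\Pi_k$,
$$2\mathrm i[\mathcal M,X_i]=UX_iU^*-U^*X_iU.$$
Hence $\|[\mathcal M,X_i]\|\le1$, and $\sum_{y:y_i\ne x_i}\mathcal M_{xy}^2\le1/4$ for all $x$ and $i$. Summing over $i$ gives $\sum_jjW_j\le n/4$, so $W_1\ge n/4-2W_0$. Let $W^*$ be the part of $W_1$ on edges where $\operatorname{sign}p$ changes. Then $W_1\le W^*+(n-\mathrm I)/4$, and therefore $\mathrm I\le8(W_0+W^*)$.

Let $H$ be multiplication by $\operatorname{sign}(p)\prod_ix_i$. Parity is orthogonal to polynomials of degree below $n$, so $\Pi_rH\Pi_s=0$ when $r+s<n-D$. The numbers $2^{-n}\|\Pi_rH\Pi_s\|_F^2$ form a distribution on pairs $(r,s)$ with $\mathrm{Bin}(n,1/2)$ marginals. Under it, $Y=r+s-n$ satisfies $Y\ge-D$ and $\mathbb EY=0$. The diagonal entries of $H$ agree at the two ends of each edge counted in $W^*$, so
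$$4(W_0+W^*)\le2^{-n}\|\mathcal MH+H\mathcal M\|_F^2=\mathbb EY^2=\mathbb E[Y(Y+D)].$$
Hoeffding's inequality for the marginals gives $\mathbb P(Y>2\sqrt{n\log(2n)})\le1/(2n^2)$. The last expectation is thus at most $2D\sqrt{n\log(2n)}+1$. ∎

The next lemma is a dimension-free form of analytic continuation along a chain of discs (cf. Henrici, 1966).

**Lemma 4.** *Let $p_1,\dots,p_n$ have norm at most one in a finite-dimensional complex normed space, and put $o_j=p_1+\dots+p_j$. Let $f$ be a vector-valued map that is holomorphic and bounded by one on the open balls of radius $4$ around $o_0=0,\dots,o_{n-1}$. For an integer $q\ge2$, put $q_l=4^{n-l}q$. Then*
$$\Big\|f(o_n)-\sum_{k_1\le q_1,\dots,k_n\le q_n}\ \prod_{l=1}^n\frac{(p_l\cdot\partial)^{k_l}}{k_l!}f(0)\Big\|\le2^{1-q/2}.$$
*The approximant is a polynomial of degree at most $q_l$ in $p_l$, with coefficients depending only on $f$.*

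*Proof.* Let $F_j$ be the analogous sum over $(k_l)_{l>j}$, with derivatives evaluated at $o_j$. Thus $F_n=f(o_n)$ and $F_0$ is the approximant. The difference $F_j-F_{j-1}$ is the sum of the Taylor coefficients of
$$\zeta\mapsto f\Big(o_{j-1}+\sum_{l\ge j}\zeta_lp_l\Big)$$
with $k_j>q_j$ and $k_l\le q_l$ for $l>j$. Apply Cauchy's estimate on the polydisc $|\zeta_l|\le2^{1+j-l}$, whose radii sum to less than $4$. This gives
$$\|F_j-F_{j-1}\|\le2^{-q_j}\prod_{l>j}(q_l+1)2^{(l-j-1)q_l}\le2^{-q_j(1-\sum_{s\ge1}s4^{-s})}=2^{-5q_j/9}.$$
Summing over $j$ completes the proof. ∎

## B Proofs for the Results in Section 2

### B.1 Proof of Lemma 1

We start with the linear estimate. Its constant does not depend on how strongly $\Sigma$ expands or contracts.

**Lemma 5.** *Let $\Sigma$ be symmetric positive semidefinite, and suppose $\sum_{i<m}\|A_i-\Sigma\|\le1/2$. Then the system*
$$y_{i+1}=A_iy_i+f_i\quad(0\le i<m),\qquad y_0+y_m=g$$
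*has a unique solution, and $\max_i\|y_i\|\le2(\|g\|+\sum_i\|f_i\|)$.*

*Proof.* If every $A_i$ equals $\Sigma$, then
$$y_i=(I+\Sigma^m)^{-1}\Big(\Sigma^ig+\sum_{l<i}\Sigma^{i-1-l}f_l-\sum_{l\ge i}\Sigma^{m+i-1-l}f_l\Big).$$
All exponents lie in $[0,m]$, and $s^j\le1+s^m$ for $s\ge0$ and $0\le j\le m$. Hence $\max_i\|y_i\|\le\|g\|+\sum_l\|f_l\|$. In general, apply this bound with forcing $f_i+(A_i-\Sigma)y_i$ and absorb the term $\frac12\max_i\|y_i\|$. The resulting estimate gives uniqueness, and hence existence. ∎

**Lemma 6.** *Fix a Euclidean space $U$, integers $m,q\ge1$ and $\epsilon\in(0,1/2)$. There is a polynomial map $\mathcal N$ from the coefficients of $m$ polynomial maps $\Psi_0,\dots,\Psi_{m-1}:U\to U$ of degree at most $q$ into $U$, with*
$$\deg\mathcal N\le\exp\big(O(\log^2(2mq\log_2(1/\epsilon)))\big),$$
*that has the following property. Put $v_0=0$ and $v_{i+1}=\Psi_i(v_i)$. Suppose that, for some $r\le1/4$, some $\rho$ and some symmetric positive semidefinite $\Sigma$:*

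*(i) $\|v_i\|\le r$ for $0\le i\le m$;*

*(ii) $\|D\Psi_i\|\le2$ and $\|D^2\Psi_i\|\le\rho$ on the ball of radius $5r$, and $m\rho r\le1/16$;*

*(iii) $\sum_{i<m}\|D\Psi_i(v_i)-\Sigma\|\le1/4$.*

*Then $\|\mathcal N(\Psi)-v_{m-1}\|\le\epsilon$.*

*Proof.* Put $\nu_j=2^{2^j/m}$ and $J=\lceil\log_2(m\log_2(1/\epsilon))\rceil$. We construct sequences $u^0,\dots,u^J$ such that
$$\|u_i^j-v_i\|\le4r\,\nu_j^{\,i-m}\qquad(0\le i\le m).\tag{B.1}$$
Since $\nu_J\ge1/\epsilon$, we can then take $\mathcal N=u^J_{m-1}$. The sequence $u^0=0$ satisfies (B.1).

*One Newton round.* Write $u=u^{j-1}$, $\nu=\nu_j=\nu_{j-1}^2$ and $A_i=D\Psi_i(u_i)$. By (B.1), (ii) and (iii),
$$\sum_i\|A_i-\Sigma\|\le\tfrac14+4m\rho r\le\tfrac12.$$
Consider the linear system
$$\hat u_{i+1}=\Psi_i(u_i)+A_i(\hat u_i-u_i),\qquad\nu^m\hat u_0+\hat u_m=0.\tag{B.2}$$
The weighted errors $y_i=\nu^{m-i}(\hat u_i-v_i)$ satisfy $y_{i+1}=\nu^{-1}A_iy_i+f_i$ and $y_0+y_m=-v_m$. By Taylor's theorem,
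$$\|f_i\|\le\nu^{m-i-1}\cdot\frac\rho2\big(4r\nu_{j-1}^{\,i-m}\big)^2\le8\rho r^2.$$
Lemma 5, applied with $\Sigma/\nu$, shows that (B.2) is uniquely solvable and that
$$\|y_i\|\le2(r+8m\rho r^2)\le3r.$$

*Making the round polynomial.* In the unknowns $Y_i=\nu^{m-i}\hat u_i$, the system (B.2) reads $\mathcal LY=F$, where
$$\mathcal LY=\big(Y_0+Y_m,\ (Y_{i+1}-\nu^{-1}A_iY_i)_{i<m}\big).$$
We have $\|\mathcal L\|\le3$ and $\|Y\|\le4r\nu^m\sqrt{m+1}$. Lemma 5 gives $\|\mathcal L^{-1}\|\le2(m+1)$. Define
$$\tilde Y=\frac19\sum_{l<K}(I-\mathcal L^\top\mathcal L/9)^l\mathcal L^\top F=Y-(I-\mathcal L^\top\mathcal L/9)^KY,$$
with $K=\lceil36(m+1)^2\log(4\nu_J^m\sqrt{m+1})\rceil=O(m^3\log(1/\epsilon))$. Then $\|\tilde Y-Y\|\le r$, so $u_i^j:=\nu^{i-m}\tilde Y_i$ satisfies (B.1).

The first formula for $\tilde Y$ makes sense for all inputs and does not involve $r$, $\rho$ or $\Sigma$. If $u^{j-1}$ has degree at most $n\ge1$ in the coefficients, then $\mathcal L$ and $F$ have degree at most $(q+1)n$. So $u^j$ has degree at most $2K(q+1)n$, and $\deg\mathcal N\le(2K(q+1))^J$. ∎

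*Proof of Lemma 1.* All implicit constants in this proof are absolute. For a small absolute constant $\kappa>0$, put
$$h=\tau^{-1},\qquad r=\kappa\tau^{-1/4},\qquad m_*=\lfloor\tau^{5/4}\rfloor,\qquad\bar B=\lfloor\tau^2\rfloor+1.$$
Define accuracies $\epsilon_b=e^{-\tau}2^{(\bar B+3)(b-\bar B)}$ for $0\le b\le\bar B$. All are at most $\min\{1/N,h^2\}$. Choose $q=O(\tau^4)$ with $2^{1-q/2}\le\epsilon_0$.

Step 2 gives a value of $D$ that depends only on $\tau$. Put
$$\eta_*=\frac{h^3}{400\tau D},\qquad t_0=\min\{T,\lceil c^2/\eta_*^2\rceil\}.$$
Then $\eta_t\le\eta_*\le h^2$ for $t>t_0$. Translate so that $w_{t_0}=0$.

**Step 1: blocks.** Partition the steps after $t_0$ into consecutive blocks $I_0,\dots,I_{B-1}$. Choose them so that $h_b:=\sum_{t\in I_b}\eta_t$ lies in $[h,h+h^2]$, except that the last block may be shorter. Then $B\le\bar B$. Let $y_b$ be the iterate after $b$ blocks, so that $y_0=0$ and $y_B=w_T$.

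Let $\ell_1,\dots,\ell_{2N}$ be the losses of the pool elements. Allow $x$ to be complex, with norm $\|x\|=\max_t\sum_j|x_{t,j}|$. Compose the maps $w\mapsto w-\eta_t\sum_jx_{t,j}\nabla\ell_j(w)$ over $t\in I_b$, and write the result as $w+\phi_b(w,x)$.

On $\mathcal T_4\times\{\|x\|<4\}$, the intermediate points move by at most $8h\le1$. Thus $\phi_b$ is holomorphic there and bounded by $8h$. By Cauchy's estimates, its first two $w$-derivatives are bounded by $8h$ at real points. For the encoding of a run and real $w$, we have $\|\phi_b\|\le2h$, and the chain rule gives
$$\begin{aligned}\phi_b(w,x)&=-\sum_{t\in I_b}\eta_t\nabla\ell(w;Z_{\xi_t})+O(h^2),\\ D_w\phi_b(w,x)&=-\sum_{t\in I_b}\eta_t\nabla^2\ell(w;Z_{\xi_t})+O(h^2).\end{aligned}\tag{B.3}$$

**Step 2: the polynomials.** Let $k=\lceil C_1\tau^{3/4}\rceil$ for a large absolute constant $C_1$. An *itinerary* is an integer sequence $\alpha=(a_1,\dots,a_s)$ with $0=a_0<a_1<\dots<a_s\le B$ and $s\le k$. Its *stages* are the intervals $[a_{l-1},a_l]$. Its *truncation* at $b\in[1,a_s]$ keeps the entries below $b$ and appends $b$. The empty itinerary ends at $0$, and we set $P_\emptyset=0$.

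We define $P_\alpha$ by induction on the endpoint $b=a_s$. Let $U_{b-1}$ be the span of the coefficient vectors of all polynomials whose itineraries end before $b$. Let $\Pi$ be the orthogonal projection onto $U_{b-1}$; it does not depend on $x$. This projection is what keeps $d$ out of the final bound.

Put $a=a_{s-1}$ and $m=b-a$. Let $o_l(x)=P_{(a_1,\dots,a_l)}(x)$ for $l<s$, and write $o=o_{s-1}$. Apply Lemma 4 to $\phi_{a+i}$ for $0\le i<m$, using the norm $\max\{\|w\|,\|x\|\}$ and the increments
$$(o_1-o_0,0),\ \dots,\ (o_{s-1}-o_{s-2},0),\ (v,x).$$
Call the approximant $\tilde\phi_i(v,x)$. It is a real polynomial of degree at most $q$ in $v$. Define
$$\Psi_i(v)=v+\Pi\tilde\phi_i(v,x)\quad(v\in U_{b-1}),\qquad u=\mathcal N(\Psi),\qquad P_\alpha=o+u+\tilde\phi_{m-1}(u,x),$$
where $\mathcal N$ is given by Lemma 6 with accuracy $\epsilon_0$.

Let $\Delta_0=\exp(O(\log^2\tau))$ bound $\deg\mathcal N$ for all $m\le\bar B$, and put $\Delta=9q(q+1)\Delta_0$. We claim that $\deg P_\alpha\le\Delta^s$. By induction, the coefficients of $\tilde\phi_i(\cdot,x)$ have degree in $x$ at most
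$$q+\sum_{l=1}^{s-1}4^{s-l}q\Delta^l\le9q\Delta^{s-1}.$$
Computing $u$ multiplies this bound by at most $\Delta_0$, and the last substitution multiplies it by at most $q+1$. This proves the claim.

Let $\mathcal P$ consist of all the $P_\alpha$. Its size and its degrees are bounded by
$$D:=\lceil\max\{\Delta,\bar B+1\}^k\rceil=\exp(O(\tau^{3/4}\log^2\tau)).$$
The span $U$ of all coefficient vectors has dimension at most $D(2NT+1)^D\le e^{3\tau D}$.

**Step 3: good runs.** Call a run *good* if, for every $b<B$,
$$\begin{aligned}\Big\|\sum_{t\in I_b}\eta_t\big(\nabla\ell(y_b;Z_{\xi_t})-\nabla R_S(y_b)\big)\Big\|&\le h^2,\\ \Big\|\sum_{t\in I_b}\eta_t\,\Pi_U\big(\nabla^2\ell(y_b;Z_{\xi_t})-\nabla^2R_S(y_b)\big)\Pi_U\Big\|&\le h^2.\end{aligned}\tag{B.4}$$
Given the sample and the earlier blocks, the summands are independent, centered and bounded by $2\eta_t$. The vectors in the first line lie in a space of dimension at most $N$. Also, $\sum_{t\in I_b}\eta_t^2\le2h\eta_*$. By Lemma 2, the run fails to be good with probability at most
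$$2\bar B\,(e^{3\tau D}+N+1)\exp\big(-h^3/(64\eta_*)\big)\le1/N.$$
This proves (a).

On a good run, (B.3) and (B.4) give $y_{b+1}-y_b=-h_b\nabla R_S(y_b)+O(h^2)$. Smoothness then gives
$$R_S(y_{b+1})\le R_S(y_b)-h_b\|\nabla R_S(y_b)\|^2+O(h^2).$$
Since $0\le R_S\le1$ and $Bh^2=O(1)$, we have $\sum_bh_b\|\nabla R_S(y_b)\|^2=O(1)$. By Cauchy–Schwarz,
$$\sum_b\|y_{b+1}-y_b\|\le\rho_0-1\quad\text{for some }\rho_0=O(\sqrt\tau).\tag{B.5}$$

Call an itinerary *admissible* for a run if every stage $[a,b]$ satisfies $b-a\le m_*$ and $\|y_i-y_a\|\le r$ for all $a\le i\le b$. Call it *tight* if this holds with $r/2$ in place of $r$.

Build tight stages greedily. Every stage but the last either has $m_*$ blocks or has path length at least $r/2-2h\ge r/4$. By (B.5), there are at most $B/m_*+4\rho_0/r+1\le k$ stages. So every good run has a tight itinerary ending at $B$.

**Step 4: accuracy.** We claim that, on a good run, every admissible itinerary $\alpha$ ending at $b$ satisfies
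$$\|P_\alpha(x)-y_b\|\le\epsilon_b.\tag{B.6}$$
We use induction on $b$, with the notation of Step 2. The case $b=0$ is trivial.

Truncations of $\alpha$ are admissible. So the induction hypothesis shows that each $y_i$ with $i<b$ is within $\epsilon_{b-1}$ of $U_{b-1}$, and that $\|o_l-o_{l-1}\|\le r+2\epsilon_{b-1}\le1$. Lemma 4 therefore gives
$$\|\tilde\phi_i(v,x)-\phi_{a+i}(o+v,x)\|\le\epsilon_0\quad\text{for all complex }v\text{ with }\|v\|\le1.\tag{B.7}$$
By Cauchy's estimates, the first two $v$-derivatives of this difference are at most $16\epsilon_0$ when $\|v\|\le1/2$.

Let $(v_i)$ be the orbit in Lemma 6, and put $e_i=\|o+v_i-y_{a+i}\|$. Then $e_0\le\epsilon_{b-1}$. The block maps are $2$-Lipschitz, and projecting $y_{a+i+1}$ costs at most $\epsilon_{b-1}$ when $i\le m-2$. For these $i$, (B.7) gives $e_{i+1}\le2e_i+2\epsilon_{b-1}$ as long as $\|v_i\|\le1$. Inductively,
$$e_i\le3\cdot2^i\epsilon_{b-1}\le h^2,\qquad\|v_i\|\le r+2h^2\qquad(i\le m-1).$$
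Also $\|v_m-v_{m-1}\|\le3h$. Thus condition (i) of Lemma 6 holds with radius $2r$. Condition (ii) holds with $\rho=9h$, because $m\cdot9h\cdot2r\le18\kappa\le1/16$.

For condition (iii), take $\Sigma=I-h\Pi\nabla^2R_S(y_a)\Pi$ on $U_{b-1}$. This matrix is symmetric and positive definite. Combine (B.7), (B.3), the second line of (B.4), and the Lipschitz continuity of the Hessian to get
$$\|D\Psi_i(v_i)-\Sigma\|=O(h^2+hr).$$
The last block, which may be short, contributes an additional $O(h)$. The sum over $i<m$ is $O(\tau^{-3/4}+\kappa)\le1/4$.

Lemma 6 now gives $\|u-v_{m-1}\|\le\epsilon_0$. One more use of (B.7) yields
$$\|P_\alpha(x)-y_b\|\le2(e_{m-1}+\epsilon_0)+\epsilon_0\le2^{\bar B+3}\epsilon_{b-1}=\epsilon_b.$$
This proves (B.6). Part (b) follows from (B.5), (B.6) and the existence of a tight itinerary.

**Step 5: two runs.** Let $\gamma=\sum_P\|\bar P(x)-\bar P(x')\|$. If $\gamma>h$, then (c) follows from $\|y_B-y_B'\|\le2\tau$.

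Otherwise, take a tight itinerary for the first run that ends at $B$. We show by induction on $b$ that its truncation at $b$ is admissible for the second run, and that
$$\|y_b-y_b'\|\le\gamma+2\epsilon_b\le2h.$$
Let $a$ be the start of the last stage of this truncation. The induction hypothesis gives
$$\|y_b'-y_a'\|\le2h+\|y_{b-1}'-y_a'\|\le r/2+6h\le r,$$
which proves admissibility. Hence (B.6) applies to both runs with the same polynomial $P$. By (B.5), $\|P(x)\|\le\rho_0$. Since $\gamma<1$, the first coordinate of $\bar P$ forces $\|P(x')\|\le\rho_0$ as well. Thus $\|P(x)-P(x')\|\le\gamma$, which completes the induction and proves (c). ∎

### B.2 Proof of Theorem 1

We first transfer Lemma 3 to vector-valued maps.

**Lemma 7.** *If $P:\{\pm1\}^n\to\mathbb R^d$ has degree at most $D$ and $n\le N$, then*
$$\sum_i\mathbb E\|\bar P(\sigma)-\bar P(\sigma^i)\|=O\big(\rho_0D\sqrt N\log(2N)\big).$$

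*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^{d+1}$. Let $f_g$ be $\langle g,\bar P\rangle$ clipped to $[-A,A]$, where $A=2\rho_0\sqrt{2\log(2N)}$. Since $\|\bar P\|\le2\rho_0$, clipping changes the value at each point by at most $\rho_0/N$ in expectation. Hence
$$\sqrt{2/\pi}\,\|\bar P(\sigma)-\bar P(\sigma^i)\|\le\mathbb E_g|f_g(\sigma)-f_g(\sigma^i)|+2\rho_0/N.$$
For fixed $g$,
$$\sum_i\mathbb E_\sigma|f_g(\sigma)-f_g(\sigma^i)|=\int_{-A}^A\mathrm I(\mathbf 1\{f_g>t\})\,dt.$$
The event $\{f_g>t\}$ is determined by the signs of $\rho_0^2-\|P\|^2$ and $t-\langle g,(1,P)\rangle$. By Lemma 3 and a union bound, the integrand is $O(D\sqrt{N\log(2N)})$. ∎

*Proof of Theorem 1.* Draw an i.i.d. pool $(Z_i^+,Z_i^-)_{i\in[N]}$ and independent uniform signs $\sigma_i$. Put $S=(Z_i^{\sigma_i})_i$ and $S'=(Z_i^{-\sigma_i})_i$. Flipping $\sigma_i$ replaces the $i$th example of $S$ by an independent copy.

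Condition on the pool, on $\xi_1,\dots,\xi_{t_0}$, and on the signs indexed by $I=\{\xi_1,\dots,\xi_{t_0}\}$. This fixes $w_{t_0}$, and hence the family $\mathcal P$ of Lemma 1. The remaining signs and indices are still independent and uniform. For fixed indices,
$$x_{t,(i,\pm)}=\mathbf 1\{\xi_t=i\}(1\pm\sigma_i)/2.$$
So each $P\in\mathcal P$ has degree at most $D$ in the remaining signs.

*Stability.* Use the bound $\|w_T-w_T^{(i)}\|\le2\tau$ when $i\in I$ or one of the two runs is not good. Otherwise use Lemma 1(c). By Lemmas 1(a) and 7,
$$\frac1N\sum_i\mathbb E\|w_T-w_T^{(i)}\|\le\frac{2\tau(t_0+2)+2}N+O\Big(\frac{\tau^2\rho_0D^2\log(2N)}{\sqrt N}\Big)\le\frac\Gamma{\sqrt N}.$$
After removing the conditioning, all terms on the left are equal by symmetry.

*Generalization.* Put $g_i(u)=\ell(w_{t_0}+u;Z_i^+)-\ell(w_{t_0}+u;Z_i^-)$. These functions are bounded by one and $2$-Lipschitz. For $P\in\mathcal P$, let $E=\{\|P\|\le\rho_0\}$ and
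$$G_P=\frac1N\sum_{i\notin I}\sigma_i\,g_i(P)\,\mathbf 1_E.$$
By Lemma 1(b), on a good run,
$$|R_S(w_T)-R_{S'}(w_T)|\le\frac{t_0+2}N+\sum_{P\in\mathcal P}|G_P|.\tag{B.8}$$

Apply Lemma 4 with $\lceil\rho_0\rceil$ equal increments. It gives polynomials $\tilde g_i$ of degree at most $D'=O(4^{\rho_0}\tau)$ that are within $1/N$ of $g_i$ on the ball of radius $\rho_0$. Define
$$s=\operatorname{sign}\sum_{i\notin I}\sigma_i\tilde g_i(P).$$
This is the sign of a polynomial of degree at most $DD'+1$, and $|G_P|\le sG_P+2/N$.

Let $F_i=s\,\mathbf 1_E\,g_i(P)$. Then $\mathbb E[\sigma_iF_i]=\frac12\mathbb E[\sigma_i(F_i(\sigma)-F_i(\sigma^i))]$. Moreover,
$$\tfrac12|F_i(\sigma)-F_i(\sigma^i)|\le\mathbf 1\{s(\sigma)\ne s(\sigma^i)\}+\|\bar P(\sigma)-\bar P(\sigma^i)\|,$$
where the first coordinate of $\bar P$ accounts for a change in $\mathbf 1_E$. Lemmas 3 and 7 give, for every choice of the indices,
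$$\mathbb E_\sigma|G_P|=O\big(\rho_0DD'\log(2N)/\sqrt N\big).$$
Insert this into (B.8). Runs that are not good contribute at most $1/N$. Finally, without the conditioning, $S'$ is independent of $w_T$, so $\mathbb E|R(w_T)-R_{S'}(w_T)|\le1/\sqrt N$. Since $|\mathcal P|\le D$ and $D'=e^{O(\sqrt\tau)}$, the total is at most $\Gamma/\sqrt N$. ∎

### B.3 Proof of Theorem 2

The errors $\Delta_k=|R(w^k)-R_{S_k}(w^k)|$ are independent. By Theorem 1, each has mean at most $\Gamma\sqrt{K/N}$. Markov's inequality gives $\min_k\Delta_k\le2\Gamma\sqrt{K/N}$, except with probability $2^{-K}\le\delta/2$.

Each set $S\setminus S_k$ has at least $N/2$ elements and is independent of $w^k$. By Hoeffding's inequality, $|R(w^k)-R_{S\setminus S_k}(w^k)|\le\zeta$ for all $k$, except with probability $\delta/2$. On both events, the selection rule gives $\Delta_{k^*}\le\min_k\Delta_k+2\zeta$, which is the first bound. The second follows from $|R(w^{k^*})-R_S(w^{k^*})|\le\Delta_{k^*}/K+\zeta$ and $K\ge2$. ∎

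## C Proofs for the Results in Section 3

### C.1 Proof of Theorem 3(a)

**Step 1: the loss.** Let $\mathcal D$ be uniform on $[2N]$. For a large absolute constant $C_2$, put
$$k=\lceil12\log_2N\rceil,\qquad\lambda=(8k)^{-1/3},\qquad\Theta=C_2k^{4/3},$$
$$t_1=\lceil e^{10\Theta}\rceil,\qquad\epsilon=t_1^{-2},\qquad T=\lceil t_1^{9/4}e^\Theta\rceil.$$
Then $\log T=O((\log N)^{4/3})$.

Let $H_0=\mathbb R^{2N}$, with standard basis $(e_z)$. Let $H_j=H_{j-1}\otimes H_{j-1}$, viewed as matrices on $H_{j-1}$ with the Frobenius norm. The parameter is $w=(X_0,\dots,X_k,X_*)$, where $X_j\in H_j$ and $X_*\in H_k$. Define
$$\begin{aligned}F={}&\sum_{j=1}^k\Big(\tfrac13\operatorname{tr}X_j^3-\tfrac\lambda2\|X_j\|^2\Big)-\tfrac18\sum_{j=2}^k\langle X_j,X_{j-1}^{\otimes2}\rangle\\&-\lambda^2e^{-\|X_0\|^2}\langle X_1,X_0^{\otimes2}\rangle-\lambda^3e^{-\|X_*\|^2/2}\langle X_*,X_k\rangle,\\W={}&\sum_{j=1}^k\big(\|X_j\|^4+\lambda^2\|X_j\|^2\big),\qquad V=e^{-W}\sin F.\end{aligned}$$
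Write $\omega(X)=\frac12\|X\|^2e^{-\|X\|^2}$ and $f=V-\omega(X_0)-\omega(X_*)$. Let $Q_z=(I-e_ze_z^\top)^{\otimes2^k}$, an orthogonal projection on $H_k$. The loss is
$$\ell(w;z)=3+f(w)-\epsilon\sin\langle X_0,e_z\rangle+\beta\langle X_*,Q_zX_*\rangle e^{-\|X_*\|^2}.\tag{C.1}$$
Here $\beta>0$ is an absolute constant, chosen so that the Hessian of the last term has norm at most $1/5$. The loss is non-negative.

To verify Assumption 1, extend all inner products and squared norms bilinearly to $w=u+\mathrm iy$ with $\|y\|\le1$. The Gaussian factors make every term other than $V$ bounded by an absolute constant.

For $V$, put $r_j=\|\operatorname{Re}X_j\|$ and $\rho_j=\|\operatorname{Im}X_j\|$, so that $\sum_j\rho_j^2\le1$. We have
$$\operatorname{Re}\big(\langle X_j,X_j\rangle^2\big)\ge r_j^4-6r_j^2\rho_j^2\ge\tfrac12r_j^4-18\rho_j^4.$$
Hence $\operatorname{Re}W(w)\ge\frac12W(u)-19$. In the first line of $F$, each contribution to the imaginary part contains a factor from $y$. By Cauchy–Schwarz, their total is
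$$O\Big(1+\Big(\sum_{j=1}^kr_j^4\Big)^{1/2}+\lambda\Big(\sum_{j=1}^kr_j^2\Big)^{1/2}\Big).$$
The second line of $F$ has modulus $O(1+\lambda r_1+\lambda r_k)$. Therefore
$$|V(w)|\le\exp\Big(O\big(1+\sqrt{W(u)}\big)-\tfrac12W(u)\Big)=O(1).$$
Assumption 1 holds. In particular, the first three derivatives of $\ell$ are bounded by absolute constants on $\mathbb R^d$.

**Step 2: an invariant set.** For a unit vector $v\in H_0$, let $\mathcal B_v$ be the set of points
$$X_j=s_jv^{\otimes2^j}\ \ (0\le j\le k),\qquad X_*=s_*v^{\otimes2^k},$$
with $s_0,s_*\in[0,1]$ and $s_1,\dots,s_k\in[0,2\lambda]$.

On $\mathcal B_v$ we have $|F|\le2k\lambda^3=1/4$. The quantities $W$, $\|\nabla F\|^2$ and $\|\nabla W\|^2$ are $O(k\lambda^4)=O(\lambda)$. The Hessians of $F$ and $W$ are block tridiagonal with blocks of norm $O(\lambda)$. Thus $\|\nabla^2V\|=O(\lambda)$ on $\mathcal B_v$.

With $u=\|X\|^2$, the Hessian of $\omega$ has eigenvalues $(1-u)e^{-u}$ and $(1-5u+2u^2)e^{-u}$. Both lie in $[-1,1]$ for $u\le1$. Since third derivatives are bounded, for large $N$,
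$$\|\nabla^2\ell(w;z)\|\le5/4\quad\text{within a fixed positive distance of }\mathcal B_v.\tag{C.2}$$

At a point of $\mathcal B_v$, each block of $\nabla f$ is a multiple of the corresponding tensor power of $v$. A step $w\mapsto w-\nabla f(w)/t$ therefore adds $d_j/t$ to $s_j$, where
$$\begin{aligned}d_0&=s_0(1-s_0^2)e^{-s_0^2}(1+2\theta\lambda^2s_1),\\d_j&=\theta\big(b_j+s_j(\lambda-s_j+O(\lambda^2))\big)\qquad(1\le j\le k),\\d_*&=(1-s_*^2)\big(s_*e^{-s_*^2}+\theta\lambda^3s_ke^{-s_*^2/2}\big).\end{aligned}$$
Here $\theta=e^{-W}\cos F\in[1/2,1]$ and $b_j=\frac18s_{j-1}^2+\frac14s_js_{j+1}$. For $j=1$, the first summand of $b_j$ is replaced by $\lambda^2s_0^2e^{-s_0^2}$. For $j=k$, the second is replaced by $\lambda^3s_*e^{-s_*^2/2}$.

In all cases $0\le b_j\le\frac32\lambda^2$. It follows that $d_j<0$ when $s_j\ge1.9\lambda$, and that $d_j\ge b_j/2\ge0$ when $s_j\le3\lambda/4$. For $t>t_1$ the step size is much smaller than $\lambda$. So these steps preserve $\mathcal B_v$, never decrease $s_0$ or $s_*$, and preserve each inequality $s_j\ge\lambda/2$.

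**Step 3: recording the sample.** We have $\nabla\ell(0;z)=-\epsilon e_z$. The Hessian at $0$ has norm at most $5/4$ and acts as $-I$ on $H_0$. For $t\le t_1$, let $\hat w_t$ solve the SGD recursion linearized at $0$. It lies in $H_0$ and equals
$$\hat w_t=\epsilon(t+1)\sum_{s\le t}\frac{e_{Z_{\xi_s}}}{s(s+1)},\qquad\tfrac12\epsilon(t+1)\le\|\hat w_t\|\le\epsilon(t+1)\quad(t\ge1).$$
Put $\delta_t=\|w_t-\hat w_t\|$. As long as $\delta_{t-1}\le\epsilon t$, Taylor's theorem gives
$$\delta_t\le\Big(1+\frac5{4t}\Big)\delta_{t-1}+C_3\epsilon^2t$$
for an absolute constant $C_3$. Induction yields $\delta_t\le2C_3\epsilon^2t(t+1)$ for all $t\le t_1$, which also maintains the required condition. In particular, $\delta_{t_1}=O(\epsilon)$.

Set $v=\hat w_{t_1}/\|\hat w_{t_1}\|$. With probability at least $1-Ne^{-N}$, every sample index is drawn in the first $N^2\le t_1$ steps. Work on this event. Then $v_z\ge N^{-5}$ for $z\in S$, while $v_z=0$ for $z\notin S$. Consequently,
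$$\|Q_zv^{\otimes2^k}\|^2=(1-v_z^2)^{2^k}\ \begin{cases}\le e^{-N^2},&z\in S,\\=1,&z\notin S.\end{cases}\tag{C.3}$$

**Step 4: propagation.** For $t>t_1$, define $\hat w_t=\hat w_{t-1}-\nabla f(\hat w_{t-1})/t$. This sequence stays in $\mathcal B_v$.

Initially $s_0\ge1/(2t_1)$, and $d_0\ge0.98s_0$ while $s_0\le1/10$. Hence $s_0\ge1/10$ by step $t_1^{9/4}$. From then on, measure time by $\sum1/t$.

- Since $b_1\ge\lambda^2/200$, the coordinate $s_1$ reaches $\lambda/2$ in time $O(1/\lambda)$.
- Once $s_{j-1}\ge\lambda/2$, we have $b_j\ge\lambda^2/32$. So $s_j$ reaches $\lambda/2$ in further time $O(1/\lambda)$.
- Once $s_k\ge\lambda/2$, we have $d_*\ge0.9s_*+\lambda^4/5$ while $s_*\le1/10$. So $s_*$ reaches $1/10$ in further time $O(\log(1/\lambda))$.

The total is $O(k/\lambda)\le\Theta/2$ if $C_2$ is large enough. Thus $s_*\in[1/10,1]$ at step $T$.

**Step 5: comparison with SGD.** By (C.3), $\|\nabla\ell(\cdot;z)-\nabla f\|\le2\epsilon$ on $\mathcal B_v$ for every $z\in S$. As long as (C.2) applies,
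$$\delta_t\le\Big(1+\frac5{4t}\Big)\delta_{t-1}+\frac{2\epsilon}t.$$
It follows that, for $t_1\le t\le T$,
$$\delta_t+2\epsilon\le(\delta_{t_1}+2\epsilon)(T/t_1)^{5/4}=O\big(t_1^{-7/16}e^{5\Theta/4}\big)=o(1).$$
This bound also shows inductively that (C.2) applies throughout.

At least half of $[2N]$ lies outside $S$. The term $f$ in (C.1) cancels in $R-R_S$, so (C.3) gives
$$R(\hat w_T)-R_S(\hat w_T)\ge\tfrac\beta2s_*^2e^{-s_*^2}-o(1).$$
The loss is $O(1)$-Lipschitz and $\delta_T=o(1)$. Hence $R(w_T)-R_S(w_T)\ge\beta/300$ for large $N$. ∎

### C.2 Proof of Theorem 3(b)

Keep $k$, delete the blocks $X_1,\dots,X_k$, and put $\Theta=C_2pk$. Define $t_1,\epsilon,T$ from $\Theta$ as before, so that $T=N^{O(p)}$. Let $\chi$ be a fixed smooth non-decreasing function that equals $0$ on $[0,1/20]$ and $1$ on $[1/10,\infty)$. Use the loss (C.1) with
$$V=-\gamma\,\chi(\|X_0\|)\,e^{-\|X_*\|^2/2}\Big\langle X_*,\big(X_0/\|X_0\|\big)^{\otimes2^k}\Big\rangle,\qquad\gamma=2^{-k(p+1)}.$$
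By the Leibniz rule, the $j$th derivative of the tensor power has norm $O_j(2^{kj})$ on $\{\|X_0\|\ge1/20\}$. So $V$ and its derivatives up to order $p$ are $O_p(2^{-k})$. This gives the required smoothness, and it gives (C.2) for large $N$.

On $\mathcal B_v$, the blocks of $\nabla f$ are again multiples of $v$ and $v^{\otimes2^k}$, now with
$$\begin{aligned}d_0&=s_0(1-s_0^2)e^{-s_0^2}+\gamma\chi'(s_0)s_*e^{-s_*^2/2},\\d_*&=(1-s_*^2)\big(s_*e^{-s_*^2}+\gamma\chi(s_0)e^{-s_*^2/2}\big).\end{aligned}$$
Thus $\mathcal B_v$ is invariant. Step 3 is unchanged, and $s_0\ge1/10$ by step $t_1^{9/4}$. After that, $d_*\ge0.9(s_*+\gamma)$ while $s_*\le1/10$. So $s_*$ reaches $1/10$ in further time $O(\log(1/\gamma))\le\Theta/2$. Step 5 then applies without change. ∎
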